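# A NECESSARY AND SUFFICIENT CONDITION FOR A HORIZON-FREE RELAXATION GAP IN NONSTATIONARY RESTLESS MULTI-ARMED, MULTI-ACTION BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $\theta$ restless bandits with fixed transition matrices, multiple actions, and time-dependent costs and activation budgets. We ask for which transition matrices the linear programming relaxation stays accurate however long the horizon $T$ is, and we give a complete answer. The worst-case gap per period is $O(1)$, $\Theta(\sqrt\theta)$, or $\Theta(\min\{\theta,\sqrt{\theta\ln T}\})$, and nothing else occurs. The first case is that of deterministic transitions. The other two are separated by a combinatorial condition, which we term *schedulability*: within an end component, the outcome of a transition never changes the set of activation schedules on which a bandit can remain in that component. For schedulable bandits we construct a *timetable control* (TC) that attains the $O(\sqrt\theta)$ bound with no ergodicity, aperiodicity, or communication assumption, even when one missed activation can destroy a bandit. Finally, we show that deciding schedulability is PSPACE-complete.

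*Keywords:* Restless bandit; asymptotic optimality; long horizon; nonstationary; multichain; end component

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90B36; 68Q17

## 1. Introduction

We determine exactly when the linear programming (LP) relaxation of a nonstationary restless multi-armed bandit problem (RMABP) is asymptotically tight uniformly in the horizon. In an RMABP, introduced by Whittle (1988), each of $\theta$ bandits evolves as a Markov decision process, and at most $b_t$ of them may be activated in period $t$. The LP relaxation imposes this budget only in expectation. It is the standard benchmark for the problem and the source of most heuristic controls.

Zayas-Cabán *et al.* (2019) studied the finite-horizon problem with multiple actions and time-dependent budgets and costs. Their randomized assignment control (RAC) lets each bandit draw its action from the LP solution until the budget runs out. It is asymptotically optimal as $\theta\to\infty$ for arbitrary transition matrices, and the authors stressed that the horizon $T$ may grow with $\theta$ at a limited rate. This suggests a question. *For which transition matrices can the restriction on the horizon be removed altogether?*

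One might expect the answer to be a mixing condition. Over a very long horizon, independent randomization will sometimes ask for more than the budget, and some bandits will be denied. If they cannot recover, the damage accumulates. We show that recovery is not the issue. A machine that fails for good unless it is serviced at least every other period admits a horizon-free bound. A machine that fails for good unless it is serviced whenever its random workload is high does not. What matters is whether chance can alter the set of schedules on which a bandit survives. When it cannot, we call the bandits *schedulable*.

Our control for schedulable bandits works as follows. We round the LP solution, in advance and for the whole horizon, to an integer timetable of state–action paths. Bandits change paths after every transition so that as many as possible sit on a path that matches their state. A bandit that finds no match keeps a path anyway and uses only its activation times. Schedulability guarantees that it can survive on these until it is steered back.

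Our contributions are the following.

1. For schedulable bandits, the timetable control is within $O(\sqrt\theta)$ per period of the LP bound. This holds uniformly over horizons, bounded costs, and budgets of order $\theta$ (Theorem 1). Earlier finite-horizon bounds of this form assume ergodicity. Ours allows periodicity, several closed classes, and irreversible failures.

2. For *every* nonschedulable family of transition matrices, the worst-case gap per period has order $\min\{\theta,\sqrt{\theta\ln T}\}$ (Proposition 1 and Theorem 2). Our condition therefore cannot be weakened, and all finite bandits fall into three types (Theorem 3).

3. The type depends only on which transition probabilities are positive, and computing it is PSPACE-complete (Proposition 2).

Section 2 reviews the literature. Section 3 gives the model and defines schedulability. Section 4 describes and analyzes TC, Section 5 proves the lower bound, and Section 6 gives the classification. Section 7 concludes. Proofs of technical lemmas are in the appendices.

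## 2. Related literature

We discuss only the work closest to ours. Asymptotic optimality for a fixed horizon was established by Hu and Frazier (2017), Zayas-Cabán *et al.* (2019), and Brown and Smith (2020). A corrigendum (Zayas-Cabán *et al.* (2023)) revised the horizon-independent LP sensitivity bound used in the second of these papers; we use no such bound. Zhang and Frazier (2021), Gast *et al.* (2021), and Yan *et al.* (2024) improved the dependence on $\theta$ for a fixed instance under conditions on its LP solution.

Hong *et al.* (2024, Section 2) survey the dependence on the horizon. Without assumptions on the dynamics, the available bounds on the total gap are superlinear in $T$; see Brown and Zhang (2022) and Ghosh *et al.* (2023). Bounds linear in $T$ were obtained by Brown and Zhang (2025) and Gast *et al.* (2022), in models with several resources, under ergodicity conditions that let two copies of a bandit be coupled. These are the closest results to Theorem 1. By Theorem 2, any hypothesis on the transition matrices that gives such a bound for all costs and budgets in our model must imply schedulability. We know of no earlier necessary condition of this kind.

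For stationary average-cost problems, the global attractor condition of Weber and Weiss (1990) and Verloop (2016) was removed by Hong *et al.* (2023), (2024). Yan (2024) and Goldsztajn and Avrachenkov (2024) covered certain multichain models, and Hong *et al.* (2026) studied faster rates. These policies steer the population to one stationary distribution. With time-dependent costs and budgets there is no such target.

We borrow several ideas. Following a simulated path, and rejoining it after a separation, is the idea of the virtual-advice policy of Hong *et al.* (2023). Giving up bandits in a fixed order appears in RAC and in the ID policy of Hong *et al.* (2024). Steering by uniformly random actions is used by Goldsztajn and Avrachenkov (2024). The decomposition into end components is classical (Ross and Varadarajan (1991), de Alfaro (1997)), as is the rounding of network flows.

## 3. Fixed population model

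There are $\theta$ bandits with states $\mathbb J=\{1,\dots,J\}$ and actions $\mathbb A=\{0,\dots,A\}$, where $A\ge1$. Action $0$ is *passive* and the others are *proper*. Given their actions, the bandits move independently according to $P=(p^a_{ij})$. We regard $P$ as fixed. The letter $M$ denotes a positive constant that depends only on $P$, unless stated otherwise, and may change from line to line.

Fix $\beta\in(0,1]$. An *instance* consists of a horizon $T$, initial counts $\mathbf n=(n_j)$ with sum $\theta$, integer budgets $b_t\ge\beta\theta$, and costs $c^a_j(t)\in[0,1]$. As in Zayas-Cabán *et al.* (2019), it also has a set $\mathbb U$ of undesirable states, a tolerance $m\ge0$, and a terminal penalty, which we take to be $\phi\in[0,T]$. Put $b_{T+1}=\theta$. For state–action counts $y=(y^a_j(t))$, define the *load* $\operatorname{ld}y(t)=\sum_{a\ge1}\sum_jy^a_j(t)$ and

$$
\operatorname{cost}(y)=\sum_{t=1}^T\sum_{a,j}c^a_j(t)\,y^a_j(t)+\phi\Big(\sum_a\sum_{j\in\mathbb U}y^a_j(T+1)-m\Big)^+ .
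$$

Let $X^a_j(t)$ be the number of bandits in state $j$ that receive action $a$ in period $t$. A nonanticipating, possibly randomized, control $\pi$ is *feasible* if $\operatorname{ld}X(t)\le b_t$ almost surely for all $t$. Write $V^\pi=\mathbb E\operatorname{cost}(X)$, and let $V^S$ be its minimum over feasible controls. The relaxation is $V^D=\min_{x\ge0}\operatorname{cost}(x)$ such that

$$
\sum_ax^a_j(1)=n_j,\qquad \sum_ax^a_j(t+1)=\sum_{a,i}x^a_i(t)\,p^a_{ij},\qquad \operatorname{ld}x(t)\le b_t. \tag{1}
$$

Jensen's inequality gives $V^D\le V^S$. If $x$ is optimal in (1), then

$$
V^\pi-V^D\le 2T\max_{t\le T+1}\mathbb E\|X(t)-x(t)\|_1. \tag{2}
$$

A *successor* of a pair $(i,a)$ is a state $j$ with $p^a_{ij}>0$. An *end component* is a nonempty set of pairs such that all their successors are among their states, and the resulting directed graph on these states is strongly connected. A pair is *recurrent* if it lies in an end component, and *transient* otherwise. The maximal end components have disjoint state sets, which we call *classes*. A state in a class may also have transient actions, and some states may lie in no class.

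Let $j$ lie in a class. A word $u\in\{0,1\}^w$ is a *survival word* of $j$ if there is a path $j=j_1,a_1,j_2,\dots,a_w,j_{w+1}$ in which each $(j_r,a_r)$ is recurrent, $j_{r+1}$ is one of its successors, and $a_r=0$ whenever $u_r=0$. Let $L(j)$ be the set of survival words of $j$, of all lengths.

**Definition 1.** We call $P$ *schedulable* if $L(j)=L(k)$ whenever $j$ and $k$ are successors of the same recurrent pair.

**Examples.** (a) If the passive action is recurrent at every state of every class, then each $L(j)$ contains all words, so $P$ is schedulable. This covers all weakly communicating bandits, periodic or not. It also covers all classical bandits, which are frozen when passive.

(b) A machine has a workload, high or low, that is redrawn at random in each period. It fails permanently if it is left unserviced in two consecutive periods. Its survival words depend only on the time since its last service, so it is schedulable.

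(c) Suppose instead that the machine fails when it is left unserviced under a high workload. Then the word $0$ is in $L(\text{low})$ but not in $L(\text{high})$, so it is not schedulable.

A bandit *walks* if it chooses uniformly among the recurrent actions of its state. The walk is irreducible on each class, and we call its cyclic subclasses *phases*. Every recurrent pair advances the phase by one. A *node* is a couple $(t,j)$ of a time and a state. Nodes $(t,j)$ and $(t',j')$ belong to the same *cell* if $j$ and $j'$ are in one class and $j'$ is $t'-t$ phases ahead of $j$. There are at most $J$ cells, and a bandit that uses only recurrent pairs never leaves its cell.

We end this section with three basic facts.

**Lemma 1.** (a) *There is an integer $\kappa\ge1$ such that, under any control, the number of times a bandit uses a transient pair has mean at most $\kappa$. For integers $r\geq 0$, this number is at least $2\kappa r$ with probability at most $2^{-r}$.*

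(b) *There are $\delta\in(0,1)$ and a common multiple $\tau$ of the periods of the classes with the following property. If $k\ge\tau$ and $j$ is $k$ phases ahead of $i$, then a $k$-step walk from $i$ ends at $j$ with probability at least $\delta$.*

(c) *Let $P$ be schedulable and $u_1\cdots u_w\in L(i)$. Then there is a recurrent pair $(i,a)$, with $a=0$ if $u_1=0$, such that $u_2\cdots u_w\in L(j)$ for all its successors $j$.*

*Proof.* (a) We claim that some function $h$ satisfies
$$h(i)\ge\mathbf 1\{(i,a)\text{ is transient}\}+\sum_jp^a_{ij}h(j)\quad\text{for all }(i,a).$$
Otherwise Farkas' lemma gives an invariant state–action distribution that charges a transient pair. This is impossible, since the support of an invariant distribution is a union of end components. Adding a constant, we may take $h\ge0$, and then the mean is at most $\max h$. For the tail, apply Markov's inequality after every $2\kappa$ uses.

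Part (b) follows from the convergence theorem for finite irreducible chains. For (c), take the first action of a path that witnesses the word, and apply Definition 1. □

In the situation of (b), an *attempt* at $j$ is a $k$-step walk followed by a verdict. If the walk ends at $j$, which has some probability $p\ge\delta$, we declare success with probability $\delta/p$. Otherwise we declare failure. We call the verdict the *coin* of the attempt. It is a success with probability exactly $\delta$, whatever the start and the target.

## 4. Timetable control

Fix a feasible solution $x$ of (1). We construct a control that follows $x$ in periods $1,\dots,T$; to use (2), we apply the construction with $T+1$ in place of $T$.

As in RAC, let $q^a_j(t)=x^a_j(t)/\sum_{a'}x^{a'}_j(t)$, with the passive action chosen if the denominator vanishes or $t>T$. A *nominal path* is the trajectory of a bandit that draws its actions from $q$. For a group of $n$ bandits with initial counts $\nu$, let $x^\nu(t)$ be the mean state–action counts of their nominal paths. This is linear in $\nu$, and $x^{\mathbf n}=x$.

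We first dispose of the hard budget. A control of such a group, subject to no budget, is *$\psi$-accurate* if

$$
\mathbb E\max_{t\le T}\big(\operatorname{ld}X(t)-\operatorname{ld}x^\nu(t)\big)^+\le\psi\sqrt n
\quad\text{and}\quad
\max_{t\le T}\mathbb E\|X(t)-x^\nu(t)\|_1\le\psi\sqrt n. \tag{3}
$$

**Lemma 2.** *Let $\psi\ge1$. If every group has a $\psi$-accurate control, then some feasible control of the $\theta$ bandits satisfies $\max_{t\le T}\mathbb E\|X(t)-x(t)\|_1\le M\psi\sqrt\theta/\beta$.*

This control splits the bandits into groups of sizes $1,2,4,\dots$ and permanently retires the next group whenever the budget would be exceeded. The proofs of Lemmas 2–5 are in Appendix A.

From now on we work with one group. The difficulty is that the first maximum in (3) is inside the expectation. We handle recurrent pairs with a timetable, whose load does not fluctuate. Transient pairs are used only $O(n)$ times over the whole horizon, so we can leave them random. The next lemma shows that a bandit can carry out such a random episode even if it starts in the wrong state.

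**Lemma 3.** *Consider a nominal path $\xi_t=i,\xi_{t+1},\dots$ conditioned to use a transient pair at time $t$, and an independent sequence of coins with success probability $\delta$. There is a time $\sigma>t$ with the following properties.*

(a) *The event $\{\sigma=u\}$ is determined by the coins and the path up to the state $\xi_u$. The state $\xi_\sigma$ lies in a class, and $\mathbb P(\sigma-t>\ell)\le Me^{-\ell/M}$.*

(b) *Let $i$ lie in a class, and let a bandit be in any state of the same phase at time $t$. One can control this bandit while generating the path and the coins, so that it is in state $\xi_\sigma$ at time $\sigma$.*

We call periods $t,\dots,\sigma-1$ of the path an *excursion*, which *lands* at $(\sigma,\xi_\sigma)$. Cut each of the $n$ nominal paths by starting an excursion whenever it uses a transient pair while not already on one. Define the following means.

- $g_t(i)$ is the mean number of excursions that start at $(t,i)$.
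- $\lambda_t(j)$ is the mean number that land at $(t,j)$. Initial bandits in a class count as landings, so $\lambda_1(j)=\nu_j$.
- $f_t(i,a,j)$ is the mean number of paths that are not on an excursion in period $t$ and move from $i$ to $j$ by the recurrent pair $(i,a)$.

An omitted argument is summed over. By Lemma 3(a) and the Markov property,

$$
f_t(i,a,j)=p^a_{ij}f_t(i,a). \tag{4}
$$

We view $f$ as a flow on arcs from $(t,i)$ to $(t+1,j)$. At a node $(t,j)$ with $t\le T$ and $j$ in a class, its outflow minus its inflow is $\lambda_t(j)-g_t(j)$.

**Lemma 4.** *There is a nonnegative integer flow $F$ with $|F-f|<1$ on every arc, whose outflow minus inflow $D_t(j)$ satisfies $|D_t(j)-\lambda_t(j)+g_t(j)|<1$ at these nodes, and $\sum_{t\le T}\sum_j|D_t(j)|\le Mn$.*

We split $F$ into paths, called *tracks*. At node $(t,j)$, exactly $D_t(j)^+$ tracks start and $D_t(j)^-$ tracks end. Let $N_t(j)$ be the number of tracks that arrive or start there. We assign them to the units of outflow and the endings by a uniformly random bijection, independently at each node. All remaining tracks end at time $T+1$. The resulting collection is the *timetable*. Note that

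$$
\sum_jN_t(j)\le M_0n,\qquad M_0=2+2J^2(A+1). \tag{5}
$$

Excursions are launched by *orders*. For $t\le T$ and $i$ in a class, the numbers $G_t(i)$ of orders at $(t,i)$ are independent Poisson variables with means $g_t(i)$. A bandit whose initial state lies in no class serves an order of its own at time 1.

Each track always has one bandit attached to it, which is *seated*, *parked*, or *chasing*; we apply the same word to the track. A chasing bandit is either a member of the *crew* or a *latecomer*. The crew has $K=\lceil K_0\sqrt n\,\rceil$ places, where $K_0$ depends only on $P$. Any other bandit is serving an order or is in the *reserve* of its cell. Choices among tracks or orders are made by labels fixed before the bijections are drawn.

**Algorithm 1.** (*TC for one group.*)

1. Draw the timetable and the orders.
2. For $t=1$ to $T$, do:

   (a) *Recruit.* Seat each chasing bandit whose attempt has just succeeded. If $\tau$ divides $t-1$, let $S$ be the number of free places in the crew and $Q(j)$ the number of parked tracks at $(t,j)$. For each $j$ with $Q(j)>0$, move $\lfloor Q(j)\min\{1,S/\sum_iQ(i)\}\rfloor$ of their bandits to the crew.

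   (b) *Exchange.* At each node $(t,j)$, the supply consists of the bandits landing there and the seated bandits of tracks ending there. The demand consists of the orders and the tracks starting there. Meet as much demand as possible from the supply; a track served in this way is seated. Send unused supply, and the unseated bandits of ending tracks, to the reserves. Then meet the remaining demand from the reserve of its cell, creating a simulated *dummy* bandit if that reserve is empty. A track served in this way gets a latecomer, and an order served in this way is *late*.

   (c) *Act.* A seated bandit takes the action of its track. A parked bandit applies Lemma 1(c) to the word that marks the remaining proper actions of its track. A chasing bandit makes successive $\tau$-step attempts, each at the state that its track will have when the attempt ends; it just walks if the track ends sooner. Reserve bandits walk. A bandit serving an order follows a fresh excursion, using Lemma 3(b) if the order is late.

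   (d) *Reseat.* For each pair $(i,a)$, take the seated bandits that have just used it, together with their tracks. Seat as many of these bandits as possible on those of these tracks that match their new states. Attach the rest to the remaining tracks, and park them.

Schedulability is needed only to make step (c) possible for parked bandits. Suppose a bandit in state $k$ is parked on a track in state $j$. Both states are successors of one recurrent pair, so the remaining word of the track lies in $L(j)=L(k)$. Lemma 1(c) keeps the remaining word a survival word of the bandit's state. Hence a parked bandit stays in the cell of its track, and it is active only when its track is.

The true states of unseated bandits depend on the future of the timetable, so we keep them out of the analysis. The *record* consists of the statuses of the tracks and orders, the nominal paths of the excursions, and the sizes of the reserves. It is a function of five kinds of input: the numbers of orders, the bijections, the transitions of seated bandits, the nominal steps, and the coins. (A chasing bandit that just walks, and an empty place in the crew, toss a coin that has no effect.)

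Think of each attempt as sampled at its start, first the coin and then the walk given the coin. Then every input has its prescribed law given everything sampled before it. For the coins, this is because the success probability is exactly $\delta$. The record therefore has the same law as if its inputs came from independent sources. In analyzing it, we may reveal each bijection only when its node is reached. We may also reveal a whole excursion, or all the coins of a latecomer, as soon as it begins.

Let $Q_t(j)$ be the number of parked tracks at $(t,j)$ at the start of period $t$. Put $\|y\|_t^2=\sum_jy(j)^2/N_t(j)$, omitting terms with $N_t(j)=0$. The next lemma says that about the square root of the number of tracks at any node are parked.

**Lemma 5.** *If $K_0$ is large enough, then $\mathbb E\|Q_t\|_t^2\le M$ for all $t\le T$.*

We use the name TC also for the control obtained by combining the groups as in Lemma 2. We now state our first theorem.

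**Theorem 1.** *Let $P$ be schedulable. For every instance and every feasible solution $x$ of (1), TC is feasible and $\max_t\mathbb E\|X(t)-x(t)\|_1\le M\sqrt\theta/\beta$. In particular, if $x$ is optimal, then*

$$
V^{\mathrm{TC}}-V^S\le V^{\mathrm{TC}}-V^D\le\frac{M\,T\sqrt\theta}{\beta}.
$$

*Proof.* By Lemma 2 and (2), it suffices to show that Algorithm 1 is $M$-accurate. Call a process $(Y_t)$ *small* if $\mathbb E\max_{t\le T}|Y_t|\le M\sqrt n$. This holds whenever $\sum_t\mathbb EY_t^2\le Mn$.

*Step 1: excursions.* The number of excursions with any given property is a Poisson variable plus a sum of independent indicators. Its variance is therefore at most its mean. That mean is the same as for the excursions that the $n$ nominal paths start by time $T$.

We apply this to $G_t(j)$ and to three further counts:

- the number $\Lambda_t(j)$ of landings at $(t,j)$;
- the number $Y^a_j(t)$ of excursions whose nominal pair in period $t$ is $(j,a)$;
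- the number $I_t$ of excursions started by time $t$ that land after $t$ in a given cell.

By Lemmas 1(a) and 3(a), the means of each count sum over $t$ to at most $Mn$. So these counts, centered at their means, are small.

Next consider the number of excursions started by time $t$ from a given cell, and the number started by time $t$ that eventually land in it. Both have independent increments and variance at most $\kappa n$. By Doob's inequality, their centered versions are small. Subtracting $I_t$ shows that the centered number of landings in the cell up to time $t$ is small too.

*Step 2: reserves.* For a given cell, let $Z_t$ be the sum of $\Lambda_r(j)-G_r(j)-D_r(j)$ over its nodes with $r\le t$. No arc leaves the cell. Hence the sums of $D$ and of $\lambda-g$ telescope to the totals of $F_t$ and of $f_t$ on its arcs. Thus $|\mathbb EZ_t|\le M$, and $Z$ is small by Step 1.

The number of dummies created in the cell by time $t$ is $\max_{r\le t}Z_r^-$, and the size of its reserve is $Z_t+\max_{r\le t}Z_r^-$. Both are small.

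*Step 3: latecomers and late orders.* We use the following observation twice. Suppose $U_r$ jobs start in period $r$, where $U$ is small and $\sum_r\mathbb EU_r\le Mn$. Suppose that, given $U_r$ and the past, including the durations of earlier jobs, their durations are independent and exceed $\ell$ with probability at most $Me^{-\ell/M}$. Then the number of jobs in progress is small.

Indeed, let $U_{r,t}$ count the jobs of period $r$ in progress at time $t$. Its conditional mean satisfies $\bar U_{r,t}\le MU_re^{-(t-r)/M}$, so $\sum_r\bar U_{r,t}\le M\max_rU_r$. By orthogonality of martingale differences,

$$
\sum_t\mathbb E\Big(\sum_{r\le t}(U_{r,t}-\bar U_{r,t})\Big)^2\le\sum_t\sum_{r\le t}\mathbb E\bar U_{r,t}\le Mn,
$$

which proves the observation.

Let $H_t(j)=|G_t(j)+D_t(j)-\Lambda_t(j)|$. This is small by Step 1 and Lemma 4. Let $O_t(j)$ be the number of unseated tracks that end at $(t,j)$. The demand not met by the supply at this node is at most $H_t(j)+O_t(j)$. No track ends at a node where tracks start, so at most $H_t(j)$ latecomers are created there. There are at most $Mn$ latecomers in all, and each chases for at most a geometric number of attempts. Hence the number of latecomers is small.

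Let $Q'_t\le Q_t$ count the parked tracks after step (a), and put $d=D_t(j)^-$. Given the past, the number of parked tracks that end at $(t,j)$ is hypergeometric with mean $dQ'_t(j)/N_t(j)$. Its second moment is at most

$$
d+d^2Q_t(j)^2/N_t(j)^2\le d\,(1+\|Q_t\|_t^2).
$$

By Lemmas 4 and 5, the expectations of these bounds sum to at most $Mn$. Adding the crew and the latecomers shows that $O_t(j)$ is small. The mean total number of orders is at most $\kappa n$. So the observation and Lemma 3(a) show that the number of late orders in progress is small.

*Step 4: conclusion.* Put $\tilde X^a_j(t)=F_t(j,a)+Y^a_j(t)$. The corresponding entry of $x^\nu(t)$ is $f_t(j,a)+\mathbb EY^a_j(t)$, so $\|\tilde X(t)-x^\nu(t)\|_1$ is small. Let $R_t$ be the total number of chasing bandits, bandits on late orders, reserve bandits, and dummies. We have shown that $R$ is small. Parked bandits are active only when their tracks are, so

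$$
\operatorname{ld}X(t)\le\operatorname{ld}\tilde X(t)+R_t,\qquad
\|X(t)-\tilde X(t)\|_1\le2R_t+2\sum_jQ_t(j).
$$

Finally, (5) gives $\sum_jQ_t(j)\le\sqrt{M_0n}\,\|Q_t\|_t$, whose mean is at most $M\sqrt n$. Both parts of (3) follow. □

**Remarks 1.** (*Theorem 1.*) (a) The proof does not bound the maximum over time of the number of parked bandits. It does not need to, because parked bandits add nothing to the load of the timetable.

(b) Since the bound is uniform in $T$, the long-run average cost per bandit under optimal finite-horizon controls is within $O(\theta^{-1/2})$ of that of (1). This includes periodic and multichain bandits.

For arbitrary $P$, Lemma 2 and a union bound give the following estimate.

**Proposition 1.** *For every $P$ and every instance, $V^S-V^D\le MT\sqrt{\theta\ln(T+1)}/\beta$.*

*Proof.* Let each bandit of a group follow its own nominal path. The load in each period is a sum of $n$ independent indicators. By Hoeffding's lemma, the first quantity in (3) is at most $\sqrt{n\ln(T+1)/2}$. The second is at most $\sqrt{J(A+1)n}$. Now apply Lemma 2 and (2). □

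## 5. Nonschedulable bandits

We now show that Proposition 1 is sharp for every nonschedulable $P$. The first step turns a difference between survival words into a difference in the price of survival. The proofs of the two lemmas below are in Appendix B.

Given a probability vector $\mu\in\mathbb R^w$ and a state $j$ in a class, let $v(j)$ be the minimum of $\mathbb E\sum_{r=1}^w\mu_r\mathbf 1\{a_r\ne0\}$ over $w$-step controls from $j$ that use only recurrent pairs.

**Lemma 6.** *If $P$ is not schedulable, then there are a class $\mathcal C$, a recurrent pair $(s,a^*)$ with $s\in\mathcal C$, a length $w$, a probability vector $\mu$, and vectors $u^j\in\mathbb R^w_+$ for $j\in\mathcal C$, such that:*

(a) *$v$ is not constant on the successors of $(s,a^*)$;*

(b) *$\mu\cdot u^j=v(j)$, and some control from $j$ that uses only recurrent pairs is active at each step $r$ with probability at most $u^j_r$;*

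(c) *all coordinates of $u^*=\sum_jp^{a^*}_{sj}u^j$ are positive.*

Set $v=0$ outside $\mathcal C$. An *exit* is a use of a transient pair from a state of $\mathcal C$.

**Lemma 7.** (a) *Under any control, a bandit that starts in $\mathcal C$ satisfies*
$$\mathbb E[\text{number of exits before time }t]\le\kappa\,\mathbb P(\text{it is outside }\mathcal C\text{ at time }t).$$

(b) *Let $W$ be a sum of $\theta$ independent $[0,1]$-valued variables, at least $\delta\theta/4$ of which are distributed as $v(j)$ with $j\sim p^{a^*}_{s\,\cdot}$. If $\theta\ge M$ and $0\le z\le\theta/M$, then*
$$\mathbb P(W\ge\mathbb EW+z)\ge M^{-1}e^{-Mz^2/\theta}.$$

**Theorem 2.** *Let $P$ be nonschedulable. There is $\beta_0>0$ such that, for all $\theta,T\ge M$, some instance with $b_t\ge\beta_0\theta$ and $\phi=0$ satisfies*

$$
V^S-V^D\ge\frac TM\min\big\{\theta,\sqrt{\theta\ln T}\big\}.
$$

*Proof.* We build an instance in which a control must either hold back from the LP solution or keep losing bandits.

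*Step 1: the instance.* Choose $h\ge\tau$ so that $\tau$ divides $H=h+1+w$. Divide time into $R=\lfloor T/H\rfloor\ge4$ cycles of length $H$. The last $w$ periods of a cycle form its *window*. All bandits start in a state $s_0\in\mathcal C$ such that $s$ is $h$ phases ahead of $s_0$. A bandit is *at home* when it is in the cell of $(1,s_0)$.

For the first $h+1$ periods of a cycle, fix a deterministic Markov rule $\pi_0$ that uses only recurrent pairs and maximizes the probability of using $(s,a^*)$ in period $h+1$. By Lemma 1(b), this probability is at least $\delta$ for a bandit that starts the cycle at home.

The *reference plan* follows $\pi_0$ and then, in each window, the control of Lemma 6(b). Let $\rho_k$ be the law of its state at the start of window $k$, and put $B_k=\theta\sum_j\rho_k(j)v(j)$. At step $r$ of window $k$, set the budget to
$$b_{k,r}=\Big\lceil\theta\sum_j\rho_k(j)u^j_r\Big\rceil.$$
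All other budgets equal $\theta$. Since $\rho_k(j)\ge\delta p^{a^*}_{sj}$, we may take $\beta_0=\min\{1,\delta\min_ru^*_r\}$. The mean counts of the reference plan satisfy (1), and

$$
\sum_r\mu_rb_{k,r}\le B_k+1. \tag{6}
$$

The costs are one third of the following charges, and zero after the last cycle. In each cycle a bandit is charged:

- $1$ if it is not at home in the first period;
- $1$ whenever it is at home and departs from $\pi_0$ in one of the first $h+1$ periods;
- $1-v(j)$ if it starts the window in state $j$;
- $2$ for each exit during the window.

The mean total charge of the reference plan is $\sum_k(\theta-B_k)$.

*Step 2: the excess cost.* Consider an optimal feasible control. Let $W_k$ be the sum of $v$ over all bandits at the start of window $k$. Let $\mathrm{Out}_k$, $\mathrm{Dev}_k$, and $\mathrm{Ex}_k$ count the charges of the first, second, and fourth kinds in cycle $k$.

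Condition on the history at the start of window $k$. For a bandit in state $j$,
$$\mathbb E\sum_r\mu_r\mathbf 1\{a_r\ne0\}\ge v(j)-\mathbb P(\text{it exits during the window}).$$
Indeed, replacing its actions from the first exit onward by recurrent ones raises the sum by at most $1$. Summing over bandits and using (6) gives

$$
\mathbb E[\mathrm{Ex}_k\mid\text{history at the start of window }k]\ge(W_k-B_k-1)^+. \tag{7}
$$

Put $e_k=\mathbb E[\,|W_k-B_k|+\mathrm{Dev}_k+\mathrm{Out}_k]$ and $\gamma=(2/R)\sum_ke_k$. By (7),

$$
3(V^S-V^D)\ge\sum_k\mathbb E[B_k-W_k+2\mathrm{Ex}_k+\mathrm{Dev}_k+\mathrm{Out}_k]\ge\sum_k(e_k-2)=R\Big(\frac\gamma2-2\Big). \tag{8}
$$

It remains to show that $\gamma\ge M^{-1}\min\{\theta,\sqrt{\theta\ln R}\}$. We may assume that $\gamma/\theta$ is below any fixed positive constant.

*Step 3: cheap cycles cause exits.* At least $R/2$ cycles have $e_k\le\gamma$; call them *cheap*. Let $S_k$ be the number of bandits that use $(s,a^*)$ in period $h+1$ of a cheap cycle $k$. Couple each bandit at home with one that follows $\pi_0$ until their actions first differ. This gives $\mathbb ES_k\ge\delta\theta-e_k\ge\delta\theta/2$. Since $S_k\le\theta$, we have $\mathbb P(S_k\ge\delta\theta/4)\ge\delta/4$.

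Let $\mathcal F$ be the history up to and including the actions of that period. By Markov's inequality, $\mathbb E[\,|W_k-B_k|\mid\mathcal F]>8\gamma/\delta$ with probability at most $\delta/8$. So, with probability at least $\delta/8$,
$$S_k\ge\delta\theta/4\quad\text{and}\quad\mathbb E[W_k\mid\mathcal F]\ge B_k-8\gamma/\delta.$$
On this event, apply Lemma 7(b) conditionally on $\mathcal F$, with $z=8\gamma/\delta+2\sqrt\theta$. Together with (7), this gives

$$
\mathbb E\,\mathrm{Ex}_k\ge M^{-1}\sqrt\theta\,e^{-M\gamma^2/\theta}.
$$

*Step 4: exits accumulate.* At least $R/4$ cheap cycles precede the last cheap cycle $k^*$. By Lemma 7(a),

$$
\kappa\gamma\ge\kappa\,\mathbb E\,\mathrm{Out}_{k^*}\ge\frac R{4M}\sqrt\theta\,e^{-M\gamma^2/\theta}.
$$

Thus $y=\gamma/\sqrt\theta$ satisfies $ye^{My^2}\ge R/M$, which forces $y\ge M^{-1}\sqrt{\ln R}$. Substituting in (8) completes the proof. □

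**Remark 2.** (*Theorem 2.*) The bound concerns the optimal cost $V^S$. It is therefore a failure of the relaxation itself, which no better heuristic can repair. The instance uses time-dependent costs and budgets, and particular instances with the same $P$ may have a smaller gap.

## 6. Classification of transition matrices

Let $\Delta(\theta,T)$ be the supremum of $(V^S-V^D)/T'$ over all instances with $\theta$ bandits and horizon $T'\le T$. Call $P$ *deterministic* if every pair has exactly one successor. Such a $P$ is schedulable.

**Theorem 3.** *For every $P$ there is $\beta_0>0$ such that, for each $\beta\in(0,\beta_0]$, the following hold for all sufficiently large $\theta$ and $T$, with constants that depend only on $P$ and $\beta$:*

$$
\Delta(\theta,T)=
\begin{cases}
O(1)&\text{if $P$ is deterministic},\\
\Theta(\sqrt\theta)&\text{if $P$ is schedulable but not deterministic},\\
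\Theta\big(\min\{\theta,\sqrt{\theta\ln T}\}\big)&\text{if $P$ is not schedulable}.
\end{cases}
$$

*In particular, $\sup_T\Delta(\theta,T)/\theta\to0$ as $\theta\to\infty$ if and only if $P$ is schedulable.*

*Proof.* The third case follows from Theorem 2, Proposition 1, and the trivial bound $\Delta\le2\theta$.

In the second case, Theorem 1 gives the upper bound. For the lower bound, pick $p=p^a_{ij}\in(0,1)$ and take $\beta_0=p$. Start all bandits in state $i$, with horizon $2$, $b_1=\theta$, $b_2=\lceil p\theta\rceil$, and $\phi=0$. In period 1, every action other than $a$ costs $1$. In period 2, every bandit costs $1$ unless it is active in state $j$. Then $V^D\le(1-p)\theta$.

If $k$ bandits deviate from $a$, then at most $B+k$ reach $j$, for a suitably coupled $B\sim\mathrm{Bin}(\theta,p)$. The cost is at least $k+\theta-\min\{B+k,b_2\}\ge\theta-\min\{B,b_2\}$. Hence $V^S-V^D\ge\mathbb E(B-b_2)^+$, which has order $\sqrt\theta$.

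In the first case, let $x$ be optimal in (1), let $x^0$ be the all-passive solution, and put $\eta=JA/(\beta\theta)$. For large $\theta$ we have $\eta\le1$, and $(1-\eta)x+\eta x^0$ is a network flow with integer supplies. Round it to an integer flow with error less than $1$ on each arc. This flow can be executed exactly. Its load is at most $(1-\eta)b_t+JA\le b_t$, and its distance from $x(t)$ is at most $2JA/\beta+J(A+1)$. Now apply (2). □

TC never compares two sets of survival words. It only finds a path for a given word, which takes polynomial time. Recognizing when TC applies is much harder.

**Proposition 2.** *Deciding whether a given $P$ is schedulable is PSPACE-complete, even if only one pair has more than one successor.*

*Proof.* Maximal end components can be computed in polynomial time (de Alfaro (1997)). Each $L(j)$ is accepted by a nondeterministic automaton with at most $J$ states, and equivalence of such automata is in PSPACE.

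For hardness, take a nondeterministic automaton over $\{\mathsf x,\mathsf y\}$ with initial state $q_0$ and all states final. Deciding whether it accepts every word is PSPACE-hard (Kao *et al.* (2009, Lemma 2)). Add to it an isolated state $q_*$ with a loop on both letters. The bandit has states $q,q^{\mathsf x},q^{\mathsf y}$ for each automaton state $q$, two further states $r$ and $g$, and an absorbing state. Its transitions are as follows.

- At $r$, the passive action stays at $r$. One proper action leads to $q_0$ or $q_*$, each with probability $1/2$.
- At $q$, the passive action leads to $q^{\mathsf y}$. One proper action leads to $g$. For each $\mathsf x$-successor $\tilde q$ of $q$, one proper action leads to $\tilde q^{\mathsf x}$.
- At $q^{\mathsf x}$, the passive action leads to $q$.
- At $q^{\mathsf y}$, one proper action leads to each $\mathsf y$-successor of $q$.
- At $g$, one proper action leads to $r$.

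All other pairs lead to the absorbing state. Delete the states that cannot be reached from $r$. Apart from the absorbing state and those $q^{\mathsf y}$ for which $q$ has no $\mathsf y$-successor, the remaining states form one class. So $P$ is schedulable if and only if $L(q_0)=L(q_*)$.

Since $u\in L(j)$ if and only if $u1\in L(j)$, it suffices to compare words of even length, read in blocks of two. From a state $q$, the block $10$ permits exactly the $\mathsf x$-transitions, and $01$ permits exactly the $\mathsf y$-transitions. The block $00$ permits nothing. The block $11$ permits a move to $r$, where every word is a survival word.

If the automaton rejects some word, its encoding lies in $L(q_*)\setminus L(q_0)$. If it accepts every word, then both sets contain exactly those even-length words whose first block outside $\{10,01\}$, if there is one, is $11$. □

## 7. Closing remarks

We have classified all finite transition matrices by the worst-case gap of the LP relaxation under nonstationary costs and budgets. The horizon is harmless exactly when the bandits are schedulable. Otherwise the relaxation is asymptotically tight in the worst case exactly when $\ln T=o(\theta)$. No intermediate worst-case behavior is possible.

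Several questions remain. Our constants depend on $P$ through $\kappa$, $\tau$, $\delta$, and the smallest positive transition probability, and we have not tried to optimize them. Restricting the costs or the budgets to be stationary may enlarge the set of matrices with a horizon-free bound. If actions use different amounts of the budget, a parked bandit cannot simply borrow the activation times of its track, and the right condition may involve the polyhedra of Appendix B.1. We also leave open the corresponding classification for a dynamic population.

## Appendix A. Proofs of the results in Section 4

### A.1. Proof of Lemma 2

Split the bandits uniformly at random into groups of sizes $\theta_k=1,2,4,\dots$, truncating the last. Then $\sum_k\sqrt{\theta_k}\le4\sqrt\theta$. The initial counts $\nu_k$ satisfy $\mathbb E\|\nu_k-\theta_k\mathbf n/\theta\|_1\le\sqrt{J\theta_k}$.

Run a $\psi$-accurate control in each group. Whenever the proposed total load exceeds $b_t$, retire groups in increasing order of $k$ until it does not. Retired bandits are passive from then on. This control is feasible.

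Let $X_k$ be the counts that group $k$ would have if it were never retired, and put

$$
Z=\sum_k\Big[\max_t\big(\operatorname{ld}X_k(t)-\operatorname{ld}x^{\nu_k}(t)\big)^++\|\nu_k-\theta_k\mathbf n/\theta\|_1\Big].
$$

Then $\mathbb EZ\le4(\psi+\sqrt J)\sqrt\theta$. When $R$ bandits are retired, linearity of $x^\nu$ bounds the load of the others by
$$(1-R/\theta)b_t+Z\le b_t-\beta R+Z.$$
So another group is retired only if $R<Z/\beta$, and that group has at most $R+1$ members. Hence at most $2Z/\beta+1$ bandits are ever retired. Since $\sum_kx^{\nu_k}=x$,

$$
\mathbb E\|X(t)-x(t)\|_1\le4\psi\sqrt\theta+2(2\,\mathbb EZ/\beta+1).\qquad\square
$$

### A.2. Proof of Lemma 3

Measure time from $t$. We describe the procedure in (b), which runs in rounds of length $2\tau$ and uses one coin per round. It keeps a pointer $r$, a multiple of $\tau$, which is initially $0$. At the start $u$ of each round, the following hold:

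- $r\le u$;
- the bandit is in state $\xi_r$, or in the same class and phase as $\xi_r$;
- no outcome of a transient pair at a nominal time $\ge r$ has been drawn.

If $\xi_r$ lies in no class, the bandit is in state $\xi_r$. It performs the next $2\tau$ nominal steps, and its real transitions define the path. We increase $r$ by $2\tau$ and toss a coin that has no effect.

Otherwise, extend the path by simulation until it reaches the state $\xi_{u+2\tau}$ or selects a transient pair at some time $v\in[r,u+2\tau)$. In the latter case, leave the outcome of that pair undrawn.

*Case 1: there is no such $v$.* Then $\xi_{u+2\tau}$ has the same phase as $\xi_r$. The bandit makes a $2\tau$-step attempt at $\xi_{u+2\tau}$. On success, we stop with $\sigma=u+2\tau$.

*Case 2: $v$ exists.* Let $o\in\{0,\dots,\tau-1\}$ be the remainder of $v$ modulo $\tau$. Then $\xi_v$ is $o$ phases ahead of $\xi_r$. The bandit makes a $(\tau+o)$-step attempt at $\xi_v$. On success, it performs the $\tau-o$ nominal steps from time $v$ onward, its real transitions defining the path, and we set $r=v-o+\tau$. On failure, it walks for $\tau-o$ more steps.

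The three conditions are preserved in every case. Each nominal step is drawn once, with the correct conditional law, and each coin succeeds with conditional probability $\delta$. This proves (b).

The pointer and $\sigma$ are functions of the path and the coins alone. A round that ends at time $u+2\tau$ examines the path only up to $\xi_{u+2\tau}$. So the same rule defines $\sigma$ for any nominal path, with the measurability claimed in (a).

Each successful coin either ends the procedure or occurs in a round that moves the pointer past a transient pair. So if there are more than $\ell$ rounds, then either at most $\delta\ell/2$ of the first $\ell$ coins succeed, or the path uses more than $\delta\ell/2$ transient pairs. Both events have probability at most $Me^{-\ell/M}$, by Hoeffding's inequality and Lemma 1(a). □

### A.3. Proof of Lemma 4

Put $d=\lambda-g$. Consider the flows with $\lfloor f\rfloor\le F\le\lceil f\rceil$ on each arc and $\lfloor d\rfloor\le D\le\lceil d\rceil$ at each node with $t\le T$. They form a polytope that contains $f$. Its vertices are integral, because the incidence matrix of a directed graph is totally unimodular (Schrijver (1986, Chapter 19)).

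No $D_t(j)$ changes sign on this polytope, so $\sum|D|$ is linear there. A vertex that minimizes it satisfies $\sum|D|\le\sum|d|\le(2\kappa+1)n$. □

### A.4. Proof of Lemma 5

Recall that $Q'_t$ counts the parked tracks after step (a). Let $\mathcal G_t$ contain all orders, excursions, and coins, together with the bijections and seated transitions of periods before $t$. It determines the statuses of all tracks that arrive or start at time $t$. For new tracks, this is because no track ends at a node where tracks start.

We first show that

$$
\|Q_{t+1}\|_{t+1}\le\|Q'_t\|_t+\zeta_t,\qquad \zeta_t\ge0,\qquad \mathbb E[e^{2\zeta_t}\mid\mathcal G_t]\le M_1, \tag{9}
$$

where $M_1$ does not depend on $K_0$. We use the following bound of Hoeffding (1963). A binomial or hypergeometric count based on $k$ draws differs from its mean by more than $y\sqrt k$ with probability at most $2e^{-2y^2}$.

*Tracks that are already parked.* The number that move from $i$ to $j$ is hypergeometric, with $F_t(i,j)\le N_{t+1}(j)$ draws and mean $Q'_t(i)F_t(i,j)/N_t(i)$. Let $\bar Q(j)$ be the sum of these means over $i$. By the Cauchy–Schwarz inequality,

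$$
\bar Q(j)^2\le N_{t+1}(j)\sum_iF_t(i,j)\frac{Q'_t(i)^2}{N_t(i)^2}.
$$

Since $\sum_jF_t(i,j)\le N_t(i)$, it follows that $\|\bar Q\|_{t+1}\le\|Q'_t\|_t$. The deviations from the means, divided by $\sqrt{N_{t+1}(j)}$, have uniformly sub-Gaussian tails.

*Newly parked tracks.* Fix a pair $(i,a)$ and a successor $j$ with $N_{t+1}(j)\ge1$. Condition also on which tracks use $(i,a)$, and let $z$ of them be seated. Let $z_j$ of these tracks, and $z'_j$ of their bandits, move to $j$. Step (d) parks $(z_j-z'_j)^+$ of the tracks at $j$.

Here $z'_j\sim\mathrm{Bin}(z,p^a_{ij})$, while $z_j$ is hypergeometric with $z$ draws and mean $zF_t(i,a,j)/F_t(i,a)$. By (4) and Lemma 4,
$$|F_t(i,a,j)-p^a_{ij}F_t(i,a)|\le J+1.$$
So the two means differ by at most $J+1$, and $z\le(J+2)N_{t+1}(j)/p^a_{ij}$. Hence $(z_j-z'_j)^+/\sqrt{N_{t+1}(j)}$ also has uniformly sub-Gaussian tails.

There are at most $M$ terms of these two kinds. The triangle inequality and Hölder's inequality now give (9).

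*Recruitment.* By (5), $\sum_jQ_t(j)\le\sqrt{M_0n}\,\|Q_t\|_t$. So a recruitment with $S$ free places gives

$$
\|Q'_t\|_t\le\big(\|Q_t\|_t-S/\sqrt{M_0n}\big)^++\sqrt J,
$$

where $\sqrt J$ accounts for rounding down.

Let $\omega_k$ be the value of $\|Q'_t\|_t$ at $t=1+k\tau$, so that $\omega_0=0$. Let $\zeta$ be the sum of the $\tau$ terms $\zeta_t,\dots,\zeta_{t+\tau-1}$. Each place in the crew has one coin for these $\tau$ periods, and it is free at the next recruitment if that coin succeeds. The number $B$ of successes is $\mathrm{Bin}(K,\delta)$, independently of the record up to time $t$. Therefore

$$
\omega_{k+1}\le\big(\omega_k+\zeta-B/\sqrt{M_0n}\big)^++\sqrt J.
$$

Since $1-e^{-2y}\ge y$ for $0\le y\le1/2$, we have $\mathbb Ee^{-2B/\sqrt{M_0n}}\le e^{-\delta K_0/\sqrt{M_0}}$. By (9) and the Cauchy–Schwarz inequality, the conditional mean of $e^{\zeta-B/\sqrt{M_0n}}$ given that record is at most
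$$M_1^{\tau/2}e^{-\delta K_0/(2\sqrt{M_0})}.$$
Choose $K_0$ so that this is at most $\tfrac12e^{-\sqrt J}$. Then $\mathbb Ee^{\omega_{k+1}}\le e^{\sqrt J}+\tfrac12\mathbb Ee^{\omega_k}$, so $\mathbb Ee^{\omega_k}\le2e^{\sqrt J}$ for all $k$. Applying (9) at most $\tau$ more times bounds $\mathbb E\|Q_t\|_t^2$ for every $t$. □

## Appendix B. Proofs of the results in Section 5

### B.1. Proof of Lemma 6

For $j$ in a class, consider the $w$-step controls from $j$, randomized and history-dependent, that use only recurrent pairs. Let $\mathcal K_w(j)$ be the set of vectors that dominate the vector of activation probabilities of some such control. It is the sum of a polytope and $\mathbb R^w_+$. Writing $v_\mu$ for $v$, we have $v_\mu(j)=\min\{\mu\cdot u:u\in\mathcal K_w(j)\}$.

Suppose that, for every $w$, all successors of each recurrent pair had the same set $\mathcal K_w$. We claim that a word $u\in\{0,1\}^w$ would then lie in $L(j)$ if and only if it lies in $\mathcal K_w(j)$. If $u\in\mathcal K_w(j)$, any path of positive probability under the corresponding control witnesses $u\in L(j)$. Conversely, let a witnessing path begin with $j,a,k$. By induction, $u_2\cdots u_w\in\mathcal K_{w-1}(k)$. The same then holds for every successor of $(j,a)$, so $u\in\mathcal K_w(j)$. The claim would make $P$ schedulable.

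Hence there are $w$ and a recurrent pair $(s,a^*)$ whose successors do not all have the same $\mathcal K_w$. Let $\mathcal C$ be the class of $s$, and form the Minkowski average
$$\bar{\mathcal K}=\sum_jp^{a^*}_{sj}\,\mathcal K_w(j).$$
This is a full-dimensional polyhedron in $\mathbb R^w_+$ that is closed under increasing coordinates. Each facet inequality has the form $\mu\cdot u\ge\bar v_\mu$, where $\mu$ is a probability vector and $\bar v_\mu=\sum_jp^{a^*}_{sj}v_\mu(j)$.

Suppose that $v_\mu$ were constant on the successors for every facet normal $\mu$. Then $\mathcal K_w(j)\subseteq\bar{\mathcal K}$ for each successor $j$. So $v_\mu(j)\ge\bar v_\mu$ for every probability vector $\mu$, and averaging over $j$ forces equality. All these sets $\mathcal K_w(j)$ would then coincide, a contradiction.

Choose a facet whose normal $\mu$ satisfies (a). Then $\bar v_\mu>0$, so this facet lies in no coordinate hyperplane. A point $u^*$ in its relative interior therefore has positive coordinates. Write $u^*=\sum_jp^{a^*}_{sj}u^j$ with $u^j\in\mathcal K_w(j)$. Since $\mu\cdot u^*=\bar v_\mu$, we have $\mu\cdot u^j=v_\mu(j)$ for each successor $j$. For the other states of $\mathcal C$, take any minimizer $u^j$. □

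### B.2. Proof of Lemma 7

(a) Let $h^*\le\kappa$ be the supremum, over controls, of the mean total number of exits from a given starting state in $\mathcal C$. It does not depend on that state, because the walk reaches every state of $\mathcal C$ almost surely without an exit.

Follow the given control until time $t$. If the bandit is then in $\mathcal C$, continue with a control that is within $\varepsilon$ of the supremum. This gives
$$\mathbb E[\text{exits before }t]+(h^*-\varepsilon)\,\mathbb P(\text{in }\mathcal C\text{ at }t)\le h^*.$$
Now let $\varepsilon\to0$.

(b) Set aside $n_0=\lceil\delta\theta/4\rceil$ of the variables with the specified law, which is nondegenerate by Lemma 6(a). By Chebyshev's inequality, the sum of the other variables is within $\sqrt\theta$ of its mean with probability at least $3/4$.

By the central limit theorem, there are $\sigma_0>0$ and an integer $\ell_0$ such that a sum of $\ell\ge\ell_0$ variables with the specified law exceeds its mean by $\sigma_0\sqrt\ell$ with probability at least $1/4$. Put
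$$k=\big\lceil2(z+\sqrt\theta)^2/(\sigma_0^2n_0)\big\rceil.$$
If $\theta$ is large and $z/\theta$ is small, then $k\le n_0/\ell_0$. We can then split the $n_0$ variables into $k$ blocks, each of size at least $\max\{\ell_0,n_0/(2k)\}$. With probability at least $4^{-k}$, their total exceeds its mean by $\sigma_0\sqrt{kn_0/2}\ge z+\sqrt\theta$. Since $k\le M(1+z^2/\theta)$, the result follows by independence. □
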